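\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\varepsilon_{\mathrm{est}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathrm{Ham}}

\title{The Last Corrector Suffices: A Short Convergence Proof for\\ Gibbs-Accelerated Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform-rate discrete diffusion models generate a sample through many small denoising steps. Liang, Shroff and Liang showed that with a Gibbs corrector built from the score, the number of steps needed for accuracy $\eps$ is polylogarithmic in $\eps^{-1}$. Their proof carries a warm start from each noise level to the next by induction. We give a short proof that examines only the last corrector loop. It consists of a normalization inequality and a coupling, and it needs no estimate on the initialization, the predictor or the true score. The step bound improves by a logarithmic factor and involves the Gibbs contraction rate at the final time only. For one of the two posterior estimators, a factor $M^2$ in the estimation error, where $M$ bounds the learned score, disappears. A supplementary argument removes a logarithm that the original analysis leaves implicit in the final error.
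\end{abstract}

\section{Introduction}

Discrete diffusion models produce text, graphs and other symbolic data by reversing a Markov chain that gradually corrupts the tokens \cite{campbell,lou}. Every reverse step calls a neural network, so the number of steps governs the cost of sampling. For the uniform-rate chain, the guarantees for standard discretizations are polynomial in $\eps^{-1}$, where $\eps$ is the total variation (TV) error \cite{campbell,dhw1}.

Liang, Shroff and Liang \cite{gadd} obtained a polylogarithmic guarantee for Gibbs-Accelerated Discrete Diffusion (GADD), which follows each Euler step by a loop of approximate Gibbs updates. Consider $d$ tokens from a vocabulary of size $S$, a learned score with values in $[M^{-1},M]$, and Gibbs contraction rate $\rho_t$ at time $t$. Their main result \cite[Theorem~1]{gadd} takes the horizon, stopping time and step sizes
\begin{equation}\label{eq:params}
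T\asymp\log\frac{d\log S}{\eps^2},\qquad \delta\asymp\frac{\eps}{d},\qquad \kappa\asymp\frac{1}{\log\log(d/\eps^2)},\qquad t_{k+1}-t_k\le\kappa\min\{1,t_{k+1}\}.
\end{equation}
It states that for score error $\est=O(\rho_\delta\eps/M)$, GADD reaches TV error $\eps$ within
\begin{equation}\label{eq:original}
N_{total}\lesssim\frac{\log(d/\eps^2)\,\log(d^3S/\eps^2+d^2M/\eps)}{\rho_*},\qquad \rho_*:=\inf_{t\in[\delta,T]}\rho_t,
\end{equation}
steps, with lower-order logarithmic factors omitted. The proof uses the convergence of the forward process, a bound on the true score, a warm-start lemma, a perturbation analysis of the Gibbs sampler and an induction over noise levels. However, a contracting chain forgets every starting point, warm or not. This suggests the following question.

\emph{Question: Can the guarantee for GADD be proved without following the sampler along the diffusion path?}

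We show that it can.

\subsection{Our Contributions}

\textbf{A Proof from the Last Loop:} Theorem~\ref{thm:main} bounds the error of GADD, for every time grid and every predictor, in terms of the last corrector loop. It gives the error bound at which the proof in \cite{gadd} ends, and it implies \eqref{eq:original}.

\textbf{One Inequality for Both Estimators:} The two posterior estimators analyzed in \cite{gadd} are controlled by the same fact: normalizing a vector at most doubles its $\ell_1$ distance to a probability vector. For the averaged estimator, this replaces a factor $M^2$ by $1$.

\textbf{No Omitted Logarithms:} At $\est\asymp\rho_\delta\eps/M$, both the original proof and Theorem~\ref{thm:main} give $\eps$ times a logarithm. Theorem~\ref{thm:exact} gives a schedule satisfying \eqref{eq:params} and \eqref{eq:original} with error $O(\eps)$, so the statement also holds with no factor omitted.

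\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\textbf{Analysis} & \textbf{Gibbs steps} & \textbf{TV error} & $\Lambda$ \textbf{(reciprocal, averaged)}\\ \hline\hline
\cite{gadd} & bound \eqref{eq:original} & $O(\eps+L_0\Lambda\est)$ & $M,\ M^2$\\ \hline
Theorem~\ref{thm:main} & $\lceil\rho_\delta^{-1}\log(d/\eps)\rceil$ & $\eps+L_0\Lambda\est$ & $M,\ 1$\\ \hline
Theorem~\ref{thm:exact} & $\lceil\rho_\delta^{-1}\log(d/\eps)\rceil$ & $4\eps+\Lambda\est/\rho_\delta$ & $M,\ 1$
\end{tabular}
\caption{\emph{Guarantees for GADD. Here $L_0$ is the length of the last corrector loop, and $\Lambda$ is the factor lost in passing from scores to posteriors with each estimator of Section~\ref{sec:posterior}.}}
\end{table}

\subsection{Related Works}

\textbf{Gibbs Correctors for Discrete Diffusion.} The closest work is \cite{gadd}, which contains the only earlier proof of the theorem that we know of. The algorithm, the estimators, the assumptions and the split into mixing and estimation errors all come from there, and we reprove the bounds of its Lemmas~2 and~3. Gibbs-type correctors are also used in \cite{zhao,gourevitch}. The identity that expresses a single-site conditional as a normalized exact score appears in \cite{gadd,dhw2}, and \cite{chenwang} converts approximate scores into posterior marginals under the score-entropy loss.

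\textbf{Perturbation Theory for Markov Chains.} Our probabilistic tools are classical. Coupling an exact and an approximate chain until they first disagree is a standard device \cite{johndrow}; see \cite{rsq} for a survey of perturbation bounds. Gibbs samplers with inexact conditionals are studied in \cite{korattikara,klv}. The recursion behind Theorem~\ref{thm:exact} is that of Rudolf and Schweizer \cite[proof of Theorem~3.1]{rs}. We prove the special cases that we use.

\section{Preliminaries}

This section recalls the setting of \cite{gadd}.

\subsection{Discrete Diffusion Sampling}

Let $q_0$ be a distribution on $[S]^d$, with $S\ge2$. The forward process replaces each token, independently and at rate one, by a uniform symbol. Its rate between Hamming neighbors is thus $1/S$, and its law at time $t>0$ is the positive distribution
\begin{equation}\label{eq:forward}
q_t(y)=\sum_x q_0(x)\prod_{i=1}^d K_t(x^i,y^i),\qquad K_t(a,b)=e^{-t}\mathbf 1\{a=b\}+\frac{1-e^{-t}}{S}.
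\end{equation}
A union bound gives $\TV(q_0,q_\delta)\le d\delta$, so under \eqref{eq:params} it is enough to approximate $q_\delta$.

For neighbors $x,y$, the learned score $s_t(y,x)>0$ estimates $q_t(y)/q_t(x)$, and $s_t(x,x):=1$. The Euler step from $t_{k+1}$ to $t_k$ acts independently on the tokens of $x$. It changes $x^i$ to $a\ne x^i$ with probability
\begin{equation}\label{eq:euler}
(t_{k+1}-t_k)\,S^{-1}s_{t_{k+1}}(x^{-i}\oplus_i a,\,x).
\end{equation}
If these numbers sum to more than one, they may be repaired in any way without affecting our results.

\subsection{Random-Scan Gibbs Samplers}

Fix a probability vector $w$ on $[d]$. The Gibbs kernel $P_t$ draws $i\sim w$ and resamples $x^i$ from the conditional law $q_t^i(\cdot|x^{-i})$, so that $q_tP_t=q_t$. Let $\W$ be the Wasserstein distance for the Hamming metric. Distinct states are at distance between $1$ and $d$, so $\TV\le\W\le d$. As in \cite{gadd}, where it is called the spectral gap, $\rho_t\in(0,1]$ is a constant such that
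\begin{equation}\label{eq:contraction}
\W(\mu P_t,\nu P_t)\le(1-\rho_t)\,\W(\mu,\nu)\qquad\text{for all distributions }\mu,\nu.
\end{equation}

\subsection{List of Notations}

The vector $x^{-i}$ is $x$ without its $i$-th token, $x^{-i}\oplus_i a$ is $x$ with that token set to $a$, and $p^{-i}$ is the law of $x^{-i}$ under $p$. Throughout, $0<\eps\le1/2$, $0<\delta<\min\{1,T\}$, $0<\kappa<1$, and
\[ n:=\big\lceil\rho_\delta^{-1}\log(d/\eps)\big\rceil,\qquad\text{so that}\qquad d(1-\rho_\delta)^n\le\eps. \]

\section{Discrete Diffusion Sampling with a Final Gibbs Corrector}

In this section, we recall GADD and state its guarantee.

\subsection{The GADD Algorithm}

Algorithm~\ref{alg} takes $N_{total}=N+\sum_kL_k$ steps. We write $\hat p$ for the law of its output.

\begin{algorithm}[h]
\caption{GADD \cite{gadd}}\label{alg}
\KwIn{grid $\delta=t_0<\dots<t_N=T$, loop lengths $L_0,\dots,L_{N-1}\ge0$, learned score $s_t$}
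Draw $x$ uniformly from $[S]^d$\;
\For{$k=N-1$ \KwTo $0$}{
Apply the Euler step \eqref{eq:euler} to $x$\;
Repeat $L_k$ times: draw $i\sim w$ and resample $x^i$ from $\hat q^i_{t_k}(\cdot|x^{-i})$\;
}
\Return{$x$}
\end{algorithm}

\subsection{Constructing the Posterior from the Score}\label{sec:posterior}

Fix $t$, $i$ and $x^{-i}$, and abbreviate $s(b,a):=s_t(x^{-i}\oplus_i b,\,x^{-i}\oplus_i a)$ and $Z_a:=\sum_b s(b,a)$. The estimators analyzed in \cite[Section~3.2 and Appendix~B]{gadd} are the following, and we attach a constant $\Lambda$ to each:
\begin{align}
\text{reciprocal:}\qquad &\hat q_t^i(a|x^{-i})\propto\frac1{Z_a}, &&\Lambda:=M;\label{eq:rec}\\
\text{averaged:}\qquad &\hat q_t^i(b|x^{-i})=\frac1S\sum_a\frac{s(b,a)}{Z_a}, &&\Lambda:=1.\label{eq:avg}
\end{align}
The first is written with an equality in \cite{gadd}. For an inexact score the weights $1/Z_a$ need not sum to one, so we normalize them. The second can be sampled with one network call, by drawing $a$ uniformly and then $b$ proportionally to $s(b,a)$.

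\subsection{Convergence Analysis}

Let $p_{k,0}$ be the law of the algorithm's state just after the Euler step to $t_k$, and let $p_{k,\ell}:=p_{k,0}P_{t_k}^\ell$ be its evolution under exact Gibbs updates. These are the laws denoted $p_{T-t_k,\ell}$ in the proofs of \cite{gadd}. We use the two assumptions of that paper.

\begin{assumption}\label{ass:error}
For each $k$, each $i\in[d]$ and each $0\le\ell<L_k$,
\[ \E_{x^{-i}\sim p^{-i}_{k,\ell},\ x^i\sim q^i_{t_k}(\cdot|x^{-i})}\ \sum_{y:\,\Ham(x,y)=1}\frac1S\left|s_{t_k}(y,x)-\frac{q_{t_k}(y)}{q_{t_k}(x)}\right|\le\est. \]
\end{assumption}

In \cite{gadd} the range is printed as $1\le\ell\le L_k$, while the proof of Lemma~2 there uses the range above. Appendix~\ref{app:range} shows that the difference is immaterial for Theorem~\ref{thm:main}.

\begin{assumption}\label{ass:bound}
For $t\in[\delta,T]$, all values of $s_t$ lie in $[M^{-1},M]$.
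\end{assumption}

\begin{theorem}[Convergence of GADD]\label{thm:main}
Let Assumptions~\ref{ass:error} and~\ref{ass:bound} hold at the final time $t_0=\delta$. For either estimator, every grid and all loop lengths,
\begin{equation}\label{eq:main}
\TV(\hat p,q_\delta)\le d(1-\rho_\delta)^{L_0}+L_0\Lambda\est.
\end{equation}
In particular, take the largest steps allowed by \eqref{eq:params}, $L_0=n$, and $L_k=0$ for $k\ge1$. Then the error is at most $\eps+L_0\Lambda\est$, and
\begin{equation}\label{eq:count}
N_{total}\lesssim\frac{\log(d/\eps)}{\rho_\delta}+\log\log(d/\eps^2)\,\log\frac{d\log S}{\eps^2}\lesssim\frac{\log(d/\eps^2)\,\log(d^3S/\eps^2+d^2M/\eps)}{\rho_*}.
\end{equation}
\end{theorem}

The proof in \cite[Appendix~D.3]{gadd} ends with the error bound $O(\eps+L_0M\est)$, with $\rho_\delta L_0$ logarithmic, and then substitutes $\est=O(\rho_\delta\eps/M)$. Since $\Lambda\le M$, Theorem~\ref{thm:main} contains that conclusion. The logarithm left by this substitution is the subject of Section~\ref{sec:exact}.

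Correctors at earlier times may be kept, since \eqref{eq:main} holds for all $L_1,\dots,L_{N-1}$. Discarding the warm-start estimate costs nothing: the bound on the initial TV distance that \cite{gadd} inserts in the last loop is at least $\kappa dS/\delta$, which exceeds the trivial bound $1$ for small $\eps$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The complete proof is in Appendix~\ref{app:main}.

\textbf{Step 1: Bounding the Error of One Update (Lemma~\ref{lem:one}).} Write $\pi$ for the true conditional. Assumption~\ref{ass:error} controls the $\ell_1$ distance from $\pi(a)s(\cdot,a)$ to $\pi$, averaged over a \emph{uniform} symbol $a$. The unknown factor $\pi(a)$ cancels on normalizing, and one update errs with probability at most $\Lambda\est$.

\textbf{Step 2: Coupling the Last Loop.} We run the exact chain beside the last loop, from the same state. The two separate with probability at most $L_0\Lambda\est$, and the exact chain ends within $d(1-\rho_\delta)^{L_0}$ of $q_\delta$.

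\textbf{Step 3: Counting the Steps.} We add $n$ to the size of the grid.

\section{Removing the Omitted Logarithm}\label{sec:exact}

When $\est=O(\rho_\delta\eps/M)$, Theorem~\ref{thm:main} gives error $O(\eps+\eps\Lambda M^{-1}\log(d/\eps))$. This is already $O(\eps)$ for the averaged estimator if $M\ge\log(d/\eps)$. To obtain $O(\eps)$ in all cases, we spread the same $n$ Gibbs updates over $n$ short outer steps.

Let $h:=\rho_\delta\delta\eps/(dM)$. Place $t_1<\dots<t_n<T$ within distance $\min\{h,\kappa\delta\}$ of $\delta$, and descend from $T$ to $t_n$ by the largest steps allowed in \eqref{eq:params}. Set $L_k=1$ for $k<n$ and $L_k=0$ otherwise.

\begin{theorem}\label{thm:exact}
This schedule satisfies \eqref{eq:params} and \eqref{eq:count}. Under Assumptions~\ref{ass:error} and~\ref{ass:bound}, for either estimator,
\[ \TV(\hat p,q_\delta)\le4\eps+\Lambda\est/\rho_\delta. \]
Hence $\est=O(\rho_\delta\eps/M)$ gives TV error $O(\eps)$ within the step bound \eqref{eq:original}, with no logarithmic factor omitted.
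\end{theorem}

The proof is in Appendix~\ref{app:exact}. Note that Assumption~\ref{ass:error} depends on the schedule, here as in \cite{gadd}, because its reference chain restarts at every outer step. For this schedule it is used at $\ell=0$, where it measures the score error under the algorithm's own law. This is what allows the contraction to damp earlier estimation errors.

\section{Conclusion}

The polylogarithmic guarantee for GADD follows from the contraction of the Gibbs sampler at the final noise level and the accuracy of the score there. The guarantee therefore does not account for the advantage over plain Gibbs sampling observed in the experiments of \cite{gadd}. Explaining that advantage calls for an analysis of targets on which the Gibbs sampler mixes slowly from its worst starting point.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

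\subsection{Step 1: Bounding the Error of One Update}

Make an exact and an approximate Gibbs update from the same state $x$, with the same index and a maximal coupling of the new tokens. The results differ with probability
\[ g_t(x):=\sum_iw_i\,\TV\big(\hat q_t^i(\cdot|x^{-i}),\,q_t^i(\cdot|x^{-i})\big). \]

\begin{lemma}\label{lem:one}
Fix $t$, $i$ and $x^{-i}$, and put $\pi:=q_t^i(\cdot|x^{-i})$. Under Assumption~\ref{ass:bound}, which is needed only for \eqref{eq:rec},
\[ \TV\big(\hat q_t^i(\cdot|x^{-i}),\pi\big)\le\Lambda\,\E_{a\sim\pi}\sum_b\frac1S\left|s(b,a)-\frac{\pi(b)}{\pi(a)}\right|. \]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The term $b=a$ vanishes. The other terms are those of Assumption~\ref{ass:error} in which $y$ differs from $x$ at position $i$. Averaging over $x^{-i}\sim p_{k,\ell}^{-i}$ and $i\sim w$ therefore gives
\begin{equation}\label{eq:g}
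\E_{x\sim p_{k,\ell}}\,g_{t_k}(x)\le\Lambda\est,\qquad 0\le\ell<L_k.
\end{equation}

\subsection{Step 2: Coupling the Last Loop}

Let $\hat z_0,\dots,\hat z_{L_0}$ be the states of the last loop. Run a chain $(z_\ell)$ with kernel $P_\delta$ from $z_0=\hat z_0$, so that $z_\ell\sim p_{0,\ell}$. Couple the updates as in Step~1 until the chains first differ, and independently afterwards. By \eqref{eq:g}, the first difference occurs at step $\ell+1$ with probability
\[ \E\big[\mathbf 1\{z_j=\hat z_j\text{ for all }j\le\ell\}\,g_\delta(z_\ell)\big]\le\E\,g_\delta(z_\ell)\le\Lambda\est. \]
Summing over $\ell$ gives $\TV(\hat p,p_{0,L_0})\le L_0\Lambda\est$. Whatever $p_{0,0}$ is, \eqref{eq:contraction} gives
\[ \TV(p_{0,L_0},q_\delta)\le\W\big(p_{0,0}P_\delta^{L_0},\,q_\delta P_\delta^{L_0}\big)\le d(1-\rho_\delta)^{L_0}. \]
Adding the two bounds proves \eqref{eq:main}.

\subsection{Step 3: Counting the Steps}\label{app:count}

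A largest step subtracts $\kappa$ from the time while the time exceeds $1$, and multiplies it by $1-\kappa\le e^{-\kappa}$ afterwards. The last step is shortened to end at $\delta$. Hence
\[ N_{total}=n+N\le n+\frac{T+\log(1/\delta)}{\kappa}+2. \]
Substituting \eqref{eq:params} gives the first inequality in \eqref{eq:count}. The second holds term by term, since $\rho_*\le\rho_\delta\le1$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The last $n$ steps have length at most $\kappa\delta$, so \eqref{eq:params} holds. They add $n$ Euler steps to the count in Appendix~\ref{app:count}, so \eqref{eq:count} holds. Write $\rho=\rho_\delta$, let $\mu_k$ be the law of the state after outer iteration $k$, and put $D_k:=\W(\mu_k,q_\delta)$. Fix $k<n$.

By \eqref{eq:euler}, the Euler step changes each token with probability at most $Mh\le1$. Thus
\[ \W(p_{k,0},\mu_{k+1})\le dMh\le\rho\eps. \]
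For $t\in[\delta,\delta+h]$, concavity gives $1\le(1-e^{-t})/(1-e^{-\delta})\le t/\delta\le e^{h/\delta}$. Also $e^{-h/\delta}\le e^{-t}/e^{-\delta}\le1$. By \eqref{eq:forward}, the ratio $q_t/q_\delta$ then lies in $[e^{-dh/\delta},e^{dh/\delta}]$. Each conditional satisfies $q_t^i\ge e^{-2dh/\delta}q_\delta^i$, and so
\[ \TV\big(q_{t_k}^i(\cdot|x^{-i}),\,q_\delta^i(\cdot|x^{-i})\big)\le2dh/\delta\le2\rho\eps. \]
From a common state drawn from $p_{k,0}$, couple the algorithm's single Gibbs update with a $P_\delta$ update as in Step~1. The results differ in at most one token, so the last display and \eqref{eq:g} give $\W(\mu_k,p_{k,0}P_\delta)\le\Lambda\est+2\rho\eps$. By \eqref{eq:contraction},
\[ D_k\le\W(\mu_k,p_{k,0}P_\delta)+(1-\rho)\,\W(p_{k,0},q_\delta)\le(1-\rho)D_{k+1}+\Lambda\est+3\rho\eps. \]
Starting from $D_n\le d$ and summing the geometric series, we obtain
\[ \TV(\hat p,q_\delta)\le D_0\le d(1-\rho)^n+\frac{\Lambda\est+3\rho\eps}{\rho}\le4\eps+\frac{\Lambda\est}{\rho}. \]
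The last claim of the theorem follows from $\Lambda\le M$. \qed

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

For a positive vector $u$, let $\bar u:=u/\|u\|_1$. Since $\|\bar u-u\|_1=\big|1-\|u\|_1\big|\le\|u-\pi\|_1$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\TV(\bar u,\pi)=\tfrac12\|\bar u-\pi\|_1\le\|u-\pi\|_1.
\end{equation}
Put $\Delta_a:=\|\pi(a)s(\cdot,a)-\pi\|_1$. The right-hand side of the lemma equals $\frac\Lambda S\sum_a\Delta_a$.

For the averaged estimator, \eqref{eq:normalize} with $u=\pi(a)s(\cdot,a)$ gives $\TV(s(\cdot,a)/Z_a,\pi)\le\Delta_a$. Average over $a$ and use the convexity of TV.

For the reciprocal estimator, $Z_a\ge S/M$ gives
\[ \left|\frac1{Z_a}-\pi(a)\right|=\frac1{Z_a}\Big|\sum_b\big(\pi(b)-\pi(a)s(b,a)\big)\Big|\le\frac MS\,\Delta_a. \]
Sum over $a$ and apply \eqref{eq:normalize} with $u=(1/Z_a)_a$. \qed

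\subsection{The Index Range in Assumption~\ref{ass:error}}\label{app:range}

Suppose that Assumption~\ref{ass:error} is given only for $1\le\ell\le L_0$. An update at position $i$ leaves $x^{-i}$ unchanged, so $w_i\,p_{0,0}^{-i}\le p_{0,1}^{-i}$. Summing Lemma~\ref{lem:one} over $i$ then gives $\E_{p_{0,0}}g_\delta\le d\Lambda\est$. Hence \eqref{eq:main} holds with $(L_0+d)\Lambda\est$ as its last term.

Moreover, $d\le1/\rho_\delta$. To see this, choose $i$ with $w_i\le1/d$ and two states that differ only at $i$. After one step of $P_\delta$, the laws of their $i$-th tokens are at TV distance $1-w_i$. By \eqref{eq:contraction}, $1-w_i\le1-\rho_\delta$. It follows that $d\lesssim n$, so for $L_0=n$ the error bound changes by at most a constant factor. \qed

\end{document}
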